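# Bandit Phase Retrieval with K Choices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bandit phase retrieval, a learner that chooses its actions freely needs about $d$ times fewer samples than one that is handed random actions. We ask how much choice is needed before adaptivity pays. In each round the learner picks one of $K$ fresh random unit vectors in $\mathbb R^d$. For $\log K\le d^{o(1)}$ we prove that learning has a sharp threshold, equal to the threshold for random design multiplied by $\alpha_\star=1-d^{-1/(2\log K)}$. Hence $d^{o(1)}$ choices do not move the threshold, while $d^\kappa$ choices multiply it by $1-e^{-1/(2\kappa)}$. For $n\ge d^3$ the minimax simple regret is $(1+o(1))\sqrt{\alpha_\star d^3/(4n)}$ and, when $K\to\infty$, the minimax cumulative regret is $(1+o(1))\log(K)\sqrt{\alpha_\star dn}$. The lower bound holds for all adaptive policies and the matching algorithm runs in polynomial time.

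## 1 Introduction

Lattimore and Hao [2021] showed that information in phase retrieval compounds. An action that is slightly aligned with the signal makes later measurements more informative, which in turn improves the alignment. Their learner may play any point of the unit ball, whereas in classical phase retrieval the learner has no choice at all. We study the contextual problem between these extremes and find the exact value of having $K$ options.

**Problem setting.** The unknown parameter is $\theta_\star=r\theta$, where $\theta\in\mathbb R^d$ is a unit vector and $r\in(0,1]$ is known. In round $t$ the learner sees a set $\mathcal A_t$ of $K$ independent uniformly random unit vectors. It picks $A_t\in\mathcal A_t$ and receives
$$X_t=\langle A_t,\theta_\star\rangle^2+\eta_t,$$
with independent standard Gaussian noise $\eta_t$. After $n$ rounds it reports a vector $\widehat A$ in the unit ball. The cumulative and simple regrets are
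$$\mathfrak R_n=\mathbb E\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}\langle a,\theta_\star\rangle^2-\langle A_t,\theta_\star\rangle^2\Big),\qquad \mathfrak r_n=r^2-\mathbb E\langle\widehat A,\theta_\star\rangle^2.$$
Following Lattimore and Hao, the minimax values $\mathfrak R_n^\star$ and $\mathfrak r_n^\star$ are obtained by taking $\sup_r\inf_{\text{policy}}\sup_\theta$.

Limits are taken as $d\to\infty$, with $K,n,r$ depending on $d$. **We assume throughout that $\log K\le d^{o(1)}$.** Define
$$L=2\log K,\qquad \alpha_\star=1-d^{-1/L},\qquad N=\frac{d^2(d+2)}{4r^4},$$
with $\alpha_\star=1$ when $K=1$. Note that $\alpha_\star\ge\frac12\min(1,\log(d)/L)\ge d^{-o(1)}$.

**Contributions.** We determine both minimax regrets, including their leading constants.

**Theorem 1.** *If $K\to\infty$ and $n\ge d^3$, then $\mathfrak R_n^\star=(1+o(1))\log(K)\sqrt{\alpha_\star dn}$.*

**Theorem 2.** *If $n\ge d^3$, then $\mathfrak r_n^\star=(1+o(1))\sqrt{\alpha_\star d^3/(4n)}$.*

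Both results come from a transition at $\alpha_\star N$ rounds, which is all-or-nothing when $K\to\infty$. In the next three theorems $\gamma\in(0,1)$ is fixed.

**Theorem 3.** *If $K\to\infty$, there is a policy that uses at most $(1+\gamma)\alpha_\star N$ rounds, runs in time polynomial in $N$ and $K$, and satisfies $\inf_\theta\mathbb E\langle\widehat A,\theta\rangle^2\to1$.*

**Theorem 4.** *Let $\theta$ be uniform on the sphere and $n\le(1-\gamma)\alpha_\star N$. For large $d$, every policy satisfies $\mathbb E\langle\widehat A,\theta\rangle^2\le d^{-\gamma/10}$.*

The whole factor $\alpha_\star$ is due to adaptivity.

**Theorem 5.** *Let $\theta$ be uniform on the sphere and $n\le(1-\gamma)N$. Every policy that selects its actions without using the rewards satisfies $\mathbb E\langle\widehat A,\theta\rangle^2\le d^{-1+o(1)}$.*

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The space of symmetric $d\times d$ matrices is $\mathcal S$. The letter $W$ denotes a GOE matrix, with density proportional to $\exp(-d\|W\|^2/4)$ on $\mathcal S$, and $z$ denotes an independent $\mathcal N(0,I/d)$ vector. Positive constants $c,C$ may change between lines and may depend on fixed parameters such as $\gamma$ and $\delta$. All claims are for sufficiently large $d$. With $F_t=r^2(A_tA_t^\top-I/d)$ we have $\|F_t\|\le1$ and
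$$X_t=r^2/d+\langle F_t,\theta\theta^\top\rangle+\eta_t.\tag{1}$$

## 2 Related work

**Free choice of actions.** On the unit ball, Lattimore and Hao [2021] prove that the minimax simple regret is $\tilde\Theta(d/\sqrt n)$ and that non-adaptive policies suffer $\Omega(\sqrt{d^3/n})$. Huang et al. [2021] obtain the adaptive rate with a noisy power method, which is also the starting point of our algorithm. Rajaraman et al. [2024] treat general link functions and describe learning trajectories by differential equations. These bounds hide logarithmic factors, so they cannot resolve the effect of polynomially many choices.

**Random design and data selection.** For $K=1$ and $n$ proportional to $d$, sharp thresholds for weak recovery are due to Lu and Li [2020] and Mondelli and Montanari [2019]. Our $N$ is the high-noise form of their threshold. Cui et al. [2026] derive sharp selection schedules for online active learning of linear classifiers. We know of no earlier result that locates the phase retrieval threshold under adaptive selection among a growing number of actions. Table 1 summarises the picture.

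| Actions | Source | Simple regret |
|---|---|---|
| Unit ball, non-adaptive | Lattimore and Hao | $\Omega(\sqrt{d^3/n})$ |
| $K=d^{o(1)}$ | This work | $\sim\sqrt{d^3/(4n)}$ |
| $K=d^\kappa$ | This work | $\sim\sqrt{(1-e^{-1/(2\kappa)})d^3/(4n)}$ |
| $\log d\ll\log K\le d^{o(1)}$ | This work | $\sim\sqrt{d^3\log(d)/(8n\log K)}$ |
| Unit ball, adaptive | Lattimore and Hao | $\tilde\Theta(d/\sqrt n)$ |

*Table 1: Minimax simple regret as the learner is given more choice.*

**Lower bound techniques.** Simchowitz et al. [2018] bound the geometric growth of overlap under adaptive matrix-vector queries. Our argument has the same aim and uses two other ideas.

- Revealing a little side information reduces posterior correlations. This is the pinning lemma [Montanari, 2008, Raghavendra and Tan, 2012], whose Gaussian form appears in Eldan [2020].
- Adaptive Gaussian measurements under a budget can be simulated from one Gaussian observation. Versions of this are known in differential privacy [Smith and Thakurta, 2022, Xiao et al., 2023].

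## 3 Information-theoretic heuristics

This section is informal and is not used in the proofs. After $\alpha N$ rounds, the part of the actions that the learner does not control has supplied the equivalent of a spiked matrix $Y=\sqrt\alpha\,\theta\theta^\top+W$. By itself this matrix gives no correlation with $\theta$ until $\alpha=1$.

Selection supplies a second observation $y=\sqrt h\,\theta+z$. Suppose the learner holds a unit vector $u$ with $\langle u,\theta\rangle^2=q$ and picks the action most aligned with $u$. The cross term in the reward is then a linear measurement of $\theta$, and $dh/d\alpha=Lq$.

From $y$ alone one gets $q\approx h$, so $h$ grows from $1/d$ to a constant by time $\log(d)/L$. This suggests the threshold $\min(1,\log(d)/L)$, which is wrong. The matrix $Y$ is useful even when $\alpha<1$, because it amplifies $y$. The best combination of the two has $q\approx h/(1-\alpha)$. Therefore
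$$\frac{dh}{d\alpha}=\frac{Lh}{1-\alpha},\qquad h(\alpha)\approx\frac{(1-\alpha)^{-L}}d,$$
and $h$ reaches $1$ at $\alpha=\alpha_\star$.

## 4 Algorithm for a single batch

Say that the learner *plays greedily for* a unit vector $u$ if it picks the $A\in\mathcal A_t$ maximising $\langle A,u\rangle^2$. Then $A=\xi u+\sqrt{1-\xi^2}\,V$, where $V$ is uniform on the unit sphere of $u^\perp$ and independent of $\xi$. Let $\omega=\mathbb E\xi^2$. If $K\to\infty$, then
$$d\xi^2/L\to1\ \text{in probability},\qquad \omega=(1+o(1))L/d.\tag{2}$$
For the first claim, write the actions as $g_i/\|g_i\|$ with $g_i$ standard Gaussian. Then $\max_i\langle g_i,u\rangle^2/L\to1$ and $\max_i|\|g_i\|^2/d-1|\to0$ in probability. The second claim follows from the first and from the bound $d\omega\le L+2$ in Lemma 7(a).

**Lemma 6.** *Fix $\delta\in(0,1)$, let $\Delta\ge d^{-1/2}$ and suppose $K\to\infty$. Play greedily for $u$ during $m=\lceil(1+\delta)\Delta N\rceil$ rounds. Except with probability $e^{-cd\Delta}$, the learner can generate from these rounds a pair*
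$$Y=\sqrt\Delta\,\theta\theta^\top+W,\qquad y=\sqrt{L\Delta}\,\langle u,\theta\rangle\theta+z,$$
*with $W,z$ independent of the past. For arbitrary $K$, the same holds for $Y$ alone if the learner always plays the first action.*

We call this procedure $\mathrm{Batch}(u,\Delta)$.

*Proof.* By (1), the rewards are linear measurements of the traceless matrix $\theta\theta^\top-I/d$. The pair $(Y,y)$ is a Gaussian observation of the same matrix, with precision (see Appendix B)
$$\Lambda(B)=d\Delta\big(\tfrac12\|B\|^2+L\|Bu\|^2\big).$$
Let $Q=I-uu^\top$ and decompose a traceless $B\in\mathcal S$ as
$$B=\beta\Big(uu^\top-\frac Q{d-1}\Big)+uv^\top+vu^\top+B',$$
where $v\perp u$ and $B'=QB'Q$ is traceless. Then $\|B\|^2=\frac d{d-1}\beta^2+2\|v\|^2+\|B'\|^2$ and $\|Bu\|^2=\beta^2+\|v\|^2$. Averaging over $V$ removes the cross terms in $(A^\top BA)^2$, so
$$\mathbb E(A^\top BA)^2=\beta^2\,\mathbb E\Big(\frac{d\xi^2-1}{d-1}\Big)^2+\frac{4\,\mathbb E[\xi^2(1-\xi^2)]}{d-1}\|v\|^2+\frac{2\,\mathbb E(1-\xi^2)^2}{d^2-1}\|B'\|^2.$$
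By (2) and Fatou's lemma, this is at least $(1-o(1))d^{-2}(L^2\beta^2+4L\|v\|^2+2\|B'\|^2)$. Since $L\to\infty$, it is at least $(1-o(1))d^{-2}(2\|B\|^2+4L\|Bu\|^2)$. Hence
$$m\,\mathbb E\langle F_t,B\rangle^2\ge(1+\delta/2)\Lambda(B).$$
Whiten the $F_t$ by the form on the left and apply Lemma 11 with $R=2/(d\Delta)$ and deviation $\delta/3$. With the stated probability, $\sum_t\langle F_t,B\rangle^2\ge\Lambda(B)$ for all traceless $B$. Now condition on the actions and apply Lemma 10(a).

For uniform actions, $\mathbb E\langle F_t,B\rangle^2=\frac d{2N}\|B\|^2$, and the same argument gives $Y$. ∎

If $y=x\theta+z$, the distance from $\theta$ to the line through $y$ is at most $\|z\|/|x|$. So the output of a successful batch satisfies
$$\mathbb E\big[1-\langle y/\|y\|,\theta\rangle^2\,\big|\,u\big]\le\frac1{L\Delta\langle u,\theta\rangle^2}.\tag{3}$$

## 5 Finding a near-optimal direction

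Algorithm 1 is a power method in which each iterate is multiplied by a resolvent of the matrix data collected so far.

```
1   δ = γ²/100,  Δ₀ = δα⋆,  Δ = δ/L
2   if α⋆ > 1 − γ/4
3       (Y,y) = Batch(any unit vector, 1 + γ/4);  u = top eigenvector of Y
4   else
5       draw u uniformly from the sphere;  (Y,y) = Batch(u, Δ₀)
6       α = 0,  S = 0,  h = √(log d)/d,  b = √h · y
7       loop
8           G = ((1+α)I − S)⁻¹,  u = Gb/‖Gb‖,  q = (1−δ)h/(1−α)
9           if h ≥ 1/√(log d), exit the loop
10          (Y,y) = Batch(u, Δ)
11          α += Δ,  S += √Δ · Y,  h += LΔq,  b += √(LΔq) · y
12  (Y,y) = Batch(u, Δ₀);  return y/‖y‖
```
*Algorithm 1: The sequences of values of $\alpha$, $h$ and $q$ are deterministic.*

*Proof of Theorem 3.* We will see that there are $O(\log d)$ batches, each with parameter at least $d^{-o(1)}$. At a cost of $o(1)$ in probability, we may therefore assume that every batch returns an exact sample. By (3), it suffices to check the number of rounds and to show that $L\Delta_0\langle u,\theta\rangle^2\to\infty$ in probability in Line 12.

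**Step 1: The spectral case.** Suppose $\alpha_\star>1-\gamma/4$. The number of rounds is at most
$$(1+\delta)(1+\gamma/4+\delta)N+2\le(1+\gamma/2)N\le(1+\gamma)\alpha_\star N.$$
For fixed $\alpha>1$, the top eigenvector $u$ of $\sqrt\alpha\,\theta\theta^\top+W$ satisfies
$$\langle u,\theta\rangle^2\to1-1/\alpha\quad\text{in probability}\tag{4}$$
[Benaych-Georges and Nadakuditi, 2011]. Since $L\Delta_0\to\infty$, this case is complete.

From now on $\alpha_\star\le1-\gamma/4$. The identity $-L\log(1-\alpha_\star)=\log d$ then gives $\frac\gamma4\log d\le L\alpha_\star\le\log d$.

**Step 2: Running time.** Index the variables in Line 8 by $j=0,1,\dots$, so that $\alpha_j=j\Delta$. Let $J=\lceil(1+\gamma/8)\alpha_\star/\Delta\rceil=O(\log d)$. Since $\Delta=o(\alpha_\star)$, we have $\alpha_J\le1-\gamma/8$. For $j<J$ the recursion for $h$ gives
$$\frac{h_{j+1}}{h_j}=1+\frac{\delta(1-\delta)}{1-\alpha_j}\le1+\frac{8\delta}\gamma\le2.$$
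Using $\log(1+s)\ge s/(1+s)$,
$$\log\frac{h_{j+1}}{h_j}\ge\Big(1-\frac\gamma{10}\Big)L\int_{\alpha_j}^{\alpha_{j+1}}\frac{ds}{1-s}.$$
By convexity, $-L\log(1-\alpha_J)\ge(1+\gamma/8)\log d$. If the loop ran for $J$ steps we would have $h_J\ge dh_0>1$. So it exits at some deterministic $j_\star\le J$, and $h_{j_\star}\le2/\sqrt{\log d}$. The number of rounds is at most $(1+\delta)(\alpha_J+2\Delta_0)N+J+2\le(1+\gamma)\alpha_\star N$.

**Step 3: Failure events.** Condition on the vector $u$ in Line 5, and choose the sign of $\theta$ so that $\langle u,\theta\rangle\ge0$. Since $L\Delta_0\ge c\log d$, with probability $1-o(1)$ this vector satisfies $L\Delta_0\langle u,\theta\rangle^2\ge h_0$.

Collecting signal and noise terms, we can write
$$S_j=\alpha_j\theta\theta^\top+\sqrt{\alpha_j}\,W_j,\qquad b_j=\sqrt{h_j}\,(x_j\theta+z_j),$$
where $x_j$ is a random scalar. Here $W_j$ and $z_j$ are *deterministic* linear combinations of the matrix noises and the vector noises respectively. Hence $W_j$ is GOE and $z_j\sim\mathcal N(0,I/d)$ is independent of $S_j$.

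Fix a small $\varepsilon>0$. With probability $1-o(1)$, the conclusions of Lemma 8 hold for $(G_j,z_j)$ for all $j\le j_\star$. Given $G_j$ with $\|G_j\|_{\rm op}\le C$, the variable $\theta^\top G_jz_j$ is centred Gaussian with variance at most $C/d$. By a union bound we may also assume
$$|\theta^\top G_jz_j|\le(\log d)^{1/8}/\sqrt d=o(\sqrt{h_0})\quad\text{for all }j\le j_\star.$$

**Step 4: Induction.** We show that $x_j\ge\sqrt{h_j}$ and $\langle u_j,\theta\rangle\ge\sqrt{q_j}$ for all $j\le j_\star$. Step 3 gives $x_0\ge\sqrt{h_0}$. If $x_j\ge\sqrt{h_j}$, then
$$\langle u_j,\theta\rangle\ge\frac{x_j\,\theta^\top G_j\theta-|\theta^\top G_jz_j|}{x_j\|G_j\theta\|+\|G_jz_j\|}\ge\sqrt{h_j}\;\frac{(1-\alpha_j)^{-1}-\varepsilon-o(1)}{\sqrt{(1-\alpha_j)^{-1}+\varepsilon}+o(1)}\ge\sqrt{q_j}.$$
The second inequality holds because the first fraction is increasing in $x_j$ and $h_j=o(1)$. The third holds when $\varepsilon$ is small compared with $\delta$. Next,
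$$\sqrt{h_{j+1}}\,x_{j+1}=\sqrt{h_j}\,x_j+L\Delta\sqrt{q_j}\,\langle u_j,\theta\rangle\ge h_j+L\Delta q_j=h_{j+1},$$
which completes the induction. At the exit, $L\Delta_0\langle u,\theta\rangle^2\ge L\Delta_0q_{j_\star}\ge c\sqrt{\log d}\to\infty$. ∎

## 6 Proof of the upper bounds in Theorems 1 and 2

Let
$$r_\star^2=\sqrt{\frac{\alpha_\star d^2(d+2)}{4n}}\le1,\qquad x=\frac n{\alpha_\star N}=\frac{r^4}{r_\star^4}.$$
By (2), the two theorems assert that $\mathfrak R_n^\star\sim n\omega r_\star^2$ and $\mathfrak r_n^\star\sim r_\star^2$.

Suppose the learner explores for $pn$ rounds, obtains a unit vector $\widehat A$ with $\varepsilon=\sup_\theta(1-\mathbb E\langle\widehat A,\theta\rangle^2)$, and then plays greedily for $\widehat A$. The best action in a round has mean reward $r^2\omega$. Greedy play for $u$ has $\mathbb E[AA^\top]\succeq\omega uu^\top$. Therefore
$$\mathfrak R_n\le n\omega r_\star^2\,\sqrt x\,(p+\varepsilon),\qquad \mathfrak r_n\le r_\star^2\,\sqrt x\,\varepsilon.$$
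Take any sequence of radii. Passing to subsequences, assume that $x\to x_\infty\in[0,\infty]$ and that $K$ either diverges or is bounded. If $x_\infty\le1$, both upper bounds follow with $p=0$. So assume $x_\infty>1$.

*Divergent $K$, finite $x_\infty$.* Use Theorem 3 with $1+\gamma<\sqrt{x_\infty}$. Then $p\le(1+\gamma)/x$ and $\varepsilon\to0$, so $\limsup\sqrt x(p+\varepsilon)<1$.

*Divergent $K$, infinite $x_\infty$.* Run Algorithm 1 with $\gamma=1/2$ independently $M=\lceil x^{1/4}\rceil$ times. Measure the distance between lines by the sine of their angle. Each output is within $0.1$ of $\theta$ with probability at least $3/4$. Choose an output $u$ that is within $0.2$ of more than half the outputs, or any output if there is none. By Hoeffding's inequality, $u$ is within $0.3$ of $\theta$ except with probability $e^{-M/8}$.

Now run $\mathrm{Batch}(u,\alpha_\star\sqrt x/2)$ with $\delta=1/2$ and set $\widehat A=y/\|y\|$. Then $\sqrt x\,p\le3/4+o(1)$. By (3),
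$$\sqrt x\,\varepsilon\le\sqrt x\,\big(e^{-M/8}+e^{-c\sqrt x}\big)+\frac4{L\alpha_\star}\to0.$$

*Bounded $K$.* Only Theorem 2 is at issue, and $\alpha_\star\to1$. Generate $Y$ using the last part of Lemma 6 and report its top eigenvector. If $x_\infty$ is finite, take a fixed $\Delta\in(\sqrt{x_\infty},x_\infty)$ and $\delta$ small enough for the batch to fit in $n$ rounds. By (4), $\sqrt x\,\varepsilon\to\sqrt{x_\infty}/\Delta<1$.

If $x_\infty$ is infinite, take $\Delta=x/2$ and $\delta=1/2$. By the Davis–Kahan theorem the sine of the error is at most $2\|W\|_{\rm op}/\sqrt\Delta$, so $\varepsilon=O(1/x)$. ∎

## 7 Lower bounds

By a union bound, the conditional law of $A_t$ given the past has density at most $K$ with respect to the uniform distribution. This is the only property of the action sets that we use. The next lemma says that such a law can substantially increase the Fisher information in only two ways: along a few matrix-vector products, and along a few exceptional matrices. Let $\ell=L+3$.

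**Lemma 7.** *Fix $\delta\in(0,1)$. Let $A$ have density at most $K$ with respect to the uniform distribution on the sphere, and let $F=r^2(AA^\top-I/d)$.*

*(a) The matrix $M_2=d\,\mathbb E[AA^\top]-I$ satisfies $M_2\preceq(L+1)I$ and $\|M_2\|\le3\ell$.*

*(b) For all $B\in\mathcal S$, $\ \frac Nd\,\mathbb E\langle F,B\rangle^2\le C\ell^2\|B\|^2$.*

*(c) With $k=C\ell^4$, there are an orthogonal projection $P$ on $\mathbb R^d$ of rank at most $k$ and a subspace $\mathcal V\subset\mathcal S$ of codimension at most $k$ such that*
$$\frac Nd\,\mathbb E\langle F,B\rangle^2\le\frac{1+\delta}2\|B\|^2+(L+1)\|PB\|^2\quad\text{for all }B\in\mathcal V.$$

*Proof.* Multiply $A$ by an independent $\chi_d$ variable. The resulting vector $g$ has density at most $K$ with respect to the standard Gaussian. For a unit vector $v$ we have $\mathbb P(\langle g,v\rangle^2\ge s)\le\min(1,Ke^{-s/2})$. Integrating gives $\mathbb E\langle g,v\rangle^2\le L+2$, which is the first part of (a).

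Let $M_j=\mathbb E\,\mathrm{He}_j(g)$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$. This agrees with the definition of $M_2$. We bound its norm by the usual level inequality argument [O'Donnell, 2014]. Under the Gaussian measure, $f=\langle M_j,\mathrm{He}_j\rangle$ has $\|f\|_{L^2}=\sqrt{j!}\,\|M_j\|$, and hypercontractivity gives $\|f\|_{L^\ell}\le\ell^{j/2}\|f\|_{L^2}$. Hence
$$\|M_j\|^2=\mathbb Ef(g)\le K^{1/\ell}\|f\|_{L^\ell}\le\sqrt{e\,j!}\;\ell^{j/2}\|M_j\|.$$
So $\|M_2\|\le3\ell$ and $\|M_4\|\le9\ell^2$.

Let $B_0$ be the traceless part of $B$. Since $\mathbb E\chi_d^4=d(d+2)$, the Hermite expansion of $(g^\top B_0g)^2$ gives
$$\frac Nd\,\mathbb E\langle F,B\rangle^2=\frac14\,\mathbb E(g^\top B_0g)^2=\frac12\|B_0\|^2+\operatorname{tr}(B_0M_2B_0)+\frac14\langle M_4,B_0\otimes B_0\rangle.$$
This proves (b).

For (c), let $P$ project onto the eigenvectors of $M_2$ with eigenvalue above $\delta/8$. Let $\mathcal V$ be spanned by the eigenvectors of the form $B\mapsto\langle M_4,B_0\otimes B_0\rangle$ with eigenvalue at most $\delta$. The Frobenius bounds give the claimed rank and codimension. On $\mathcal V$ the last term in the display is at most $\delta\|B\|^2/4$. Finally, $\|PB_0\|\le\|PB\|+\sqrt{k/d}\,\|B\|$ and $\ell\sqrt{k/d}\to0$, so
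$$\operatorname{tr}(B_0M_2B_0)\le\tfrac\delta8\|B\|^2+(L+1)\|PB_0\|^2\le\tfrac\delta4\|B\|^2+(L+1)\|PB\|^2.\qquad∎$$

*Proof of Theorem 4.* Fix a policy. We introduce an observer who sees the interaction and also receives weak hints about the exceptional directions of Lemma 7. The hints make the interaction close to one that can be simulated from a single non-adaptive pair $(Y,y)$.

Let $\rho=1+\gamma/2$, let $\delta>0$ be a small constant depending on $\gamma$, and define
$$q(x)=d^{-1+\gamma/4}(1-x)^{-\rho\ell-1}.$$
For $x\le n/N$ we have $1-x\ge\gamma$. By convexity of $-\log(1-x)$ we also have $(1-x)^{-L}\le d^{1-\gamma}$. Hence
$$d^{-1+\gamma/4}\le q(x)\le Cd^{-\gamma/4},\qquad \ell\int_0^xq(s)\,ds\le\frac{(1-x)q(x)}\rho.\tag{5}$$

**Step 1: The observer.** Let $\psi=(\theta\theta^\top,\theta)\in\mathcal S\times\mathbb R^d$. Let $\mathcal F_t$ be generated by the policy's internal randomness and by the action sets, rewards and hints up to round $t$. Write
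$$\bar\psi_t=(\Gamma_t,\mu_t)=\mathbb E[\psi\mid\mathcal F_t].$$
The hints are defined recursively. Apply Lemma 7(c) to the law of $A_t$ given $\mathcal F_{t-1}$ to obtain $P_t$ and $\mathcal V_t$. This law is unchanged by further conditioning on $\theta$. Put $Q_t=I-P_t$ and $w_t=P_t\mu_{t-1}$, and define the linear map
$$\Phi_t(B,v)=Q_tBQ_t+w_t(Q_tv)^\top+(Q_tv)w_t^\top.$$
Its three terms are orthogonal, so
$$\|\Phi_t(B,v)\|^2\le\|B\|^2+2\|w_t\|^2\|v\|^2,\qquad\|P_t\Phi_t(B,v)\|\le\|w_t\|\|v\|.\tag{6}$$
The product subspace
$$U_t=\{B:\Phi_t(B,0)\in\mathcal V_t\}\times\{v:P_tv=0,\ \Phi_t(0,v)\in\mathcal V_t\}$$
has codimension at most $3k$. Let $\Pi_t$ be the orthogonal projection onto $U_t^\perp$. With $\lambda=d/N$, the hint in round $t$ is
$$H_t=\sqrt\lambda\,\Pi_t\psi+\zeta_t,$$
where $\zeta_t$ is an independent standard Gaussian vector in $\mathcal S\times\mathbb R^d$. The policy does not see the hints.

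Let $\tau=\min\{t:\|\mu_t\|^2>q(t/N)\}$, with $\tau=\infty$ if no $t\le n$ qualifies. Note that $\mu_0=0$. In Steps 2 to 5, fix $m\le n$ and put $x=m/N$ and $T=\min(\tau,m)$.

**Step 2: The hinted directions are predictable.** Let $D_t=\Pi_t(\psi-\bar\psi_{t-1})$ and $V_t=\mathbb E[\|D_t\|^2\mid\mathcal F_{t-1}]$. Take an orthonormal basis $(f_i)$ of $U_t^\perp$. Let $v_i\le2$ be the conditional variance of $\langle f_i,\psi\rangle$, so that $V_t=\sum_iv_i$.

The best affine predictor of $\langle f_i,\psi\rangle$ from $\langle f_i,H_t\rangle$ reduces its variance by $\lambda v_i^2/(1+\lambda v_i)\ge\lambda v_i^2/2$. The conditional mean given $\mathcal F_t$ does at least as well. Summing over the at most $3k$ indices,
$$\mathbb E\big[\|\bar\psi_t-\bar\psi_{t-1}\|^2\mid\mathcal F_{t-1}\big]\ge\frac{\lambda V_t^2}{6k}.$$
Since $\operatorname{tr}\Gamma_T=1$ and $\mu_T\mu_T^\top\preceq\Gamma_T$, we have $\|\bar\psi_T\|^2\le2\|\Gamma_T\|_{\rm op}$. Cauchy–Schwarz, the bound $\lambda m\le d$ and orthogonality of martingale increments give
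$$\lambda\,\mathbb E\sum_{t\le T}V_t\le\Big(d\;\mathbb E\sum_{t\le T}\lambda V_t^2\Big)^{1/2}\le\sqrt{12kd\;\mathbb E\|\Gamma_T\|_{\rm op}}.\tag{7}$$

**Step 3: Change of measure.** Define
$$\widetilde\Theta_t=\Phi_t(\psi-D_t)+w_tw_t^\top.$$
With $\theta'=Q_t\theta+w_t$ we have $\widetilde\Theta_t=\theta'\theta'^\top-\Phi_t(D_t)$ and $\|\theta'\|\le\sqrt2$. Also $\|\theta-\theta'\|=\|P_t(\theta-\mu_{t-1})\|\le\|D_t\|$, because $\{0\}\times\operatorname{range}(P_t)\subset U_t^\perp$. Using (6),
$$\|\theta\theta^\top-\widetilde\Theta_t\|\le(1+\sqrt2)\|D_t\|+\sqrt2\|D_t\|\le4\|D_t\|.\tag{8}$$

Let $\mathbb Q$ be the law of the process in which the rewards and hints are instead
$$X_t=r^2/d+\langle F_t,\widetilde\Theta_t\rangle+\eta_t,\qquad H_t=\sqrt\lambda\,\Pi_t\bar\psi_{t-1}+\zeta_t.$$
The prior and the policy are unchanged, and $\bar\psi_{t-1},\Phi_t,\Pi_t,T$ are the same functions of the history as under the true law $\mathbb P$.

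Let $\mathrm{KL}$ be the relative entropy of $\mathbb P$ with respect to $\mathbb Q$, for $\theta$ together with the history up to time $T$. The chain rule, Lemma 7(b), (8) and (7) give
$$\mathrm{KL}=\frac12\,\mathbb E\sum_{t\le T}\Big(\langle F_t,\theta\theta^\top-\widetilde\Theta_t\rangle^2+\lambda\|D_t\|^2\Big)\le C\ell^2\lambda\,\mathbb E\sum_{t\le T}V_t\le d^{o(1)}\sqrt{d\,\mathbb E\|\Gamma_T\|_{\rm op}}.\tag{9}$$

**Step 4: Simulation.** Note that $\psi-D_t=(I-\Pi_t)\psi+\Pi_t\bar\psi_{t-1}$. So under $\mathbb Q$ the stopped history depends on $\theta$ only through the measurements $\langle\phi_t,\psi\rangle+\eta_t$, where
$$\langle\phi_t,(B,v)\rangle=\mathbf 1(t\le T)\,\big\langle F_t,\Phi_t(I-\Pi_t)(B,v)\big\rangle.$$
The map $\Phi_t$ sends $U_t$ into $\mathcal V_t$. Since $U_t$ is a product, projecting onto it increases neither $\|B\|$ nor $\|v\|$. For $t\le T$ we have $\|w_t\|^2\le q((t-1)/N)$. Lemma 7(c) and (6) therefore give
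$$\mathbb E_{\mathbb Q}\big[\langle\phi_t,(B,v)\rangle^2\mid\mathcal F_{t-1}\big]\le\frac dN\Big(\frac{1+\delta}2\|B\|^2+\ell\,q\Big(\frac{t-1}N\Big)\|v\|^2\Big).$$
By (5), the sum over $t\le m$ is at most $\Lambda(B,v)/(1+\delta)$, where
$$\Lambda(B,v)=d\Big(\frac\alpha2\|B\|^2+h\|v\|^2\Big),\qquad\alpha=x+3\delta,\qquad h=\frac{(1+\delta)(1-x)q(x)}\rho.$$
Moreover, $\langle\phi_t,(B,v)\rangle^2\le\|B\|^2+2q(x)\|v\|^2\le(C/d)\Lambda(B,v)$. Apply Lemma 11 to $\Lambda^{-1/2}\phi_t$ with deviation $\delta/2$. It shows that $\sum_t\phi_t\phi_t^\top\prec\Lambda$ except with $\mathbb Q$-probability $e^{-cd}$.

The form $\Lambda$ is the precision of the pair $Y=\sqrt\alpha\,\theta\theta^\top+W$, $y=\sqrt h\,\theta+z$. By Lemma 10(b), outside the exceptional event the stopped history can be generated from this pair.

Choose $\delta$ so small that, for every $x\le1-\gamma$, we have $\alpha\le1-\gamma/2$ and $(1+\delta)h/(1-\alpha)\le(1-2\delta)^2q(x)$. Let $u$ be any $\mathcal F_T$-measurable vector in the unit ball, and put
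$$Z_u=\big(|\langle u,\theta\rangle|-(1-2\delta)\sqrt{q(x)}\big)_+.$$
Lemma 9 gives $\mathbb Q(Z_u\ge s)\le Cde^{-cds^2}$ for all $s>0$. The exceptional event is absorbed into this bound because $Z_u\le1$. Integrating, $\mathbb E_{\mathbb Q}\exp(cdZ_u^2/2)\le Cd$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}f\le\mathrm{KL}+\log\mathbb E_{\mathbb Q}e^f$ now yields
$$\mathbb EZ_u^2\le C(\mathrm{KL}+\log d)/d.\tag{10}$$

**Step 5: Bounding the relative entropy.** Taking $u$ to be a top eigenvector of $\Gamma_T$,
$$\mathbb E\|\Gamma_T\|_{\rm op}=\mathbb E\langle u,\theta\rangle^2\le2q(x)+C(\mathrm{KL}+\log d)/d.$$
Since $dq(x)\ge d^{\gamma/4}$, substituting in (9) gives $\mathrm{KL}\le d^{o(1)}\sqrt{dq(x)+\mathrm{KL}}$. As $\mathrm{KL}$ is finite, it follows that $\mathrm{KL}\le d^{o(1)}\sqrt{dq(x)}$. Hence, uniformly over $m$, $u$ and the policy,
$$\mathbb EZ_u^2\le d^{-\gamma/8+o(1)}q(x),\qquad\mathbb E\|\Gamma_T\|_{\rm op}\le3q(x).\tag{11}$$

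**Step 6: The observer rarely stops.** By (5), we can split $\{1,\dots,n\}$ into $O(\log d)$ intervals on each of which $q(t/N)$ varies by a factor of at most $(1-\delta)^{-2}$. Let $m$ be the right endpoint of one interval. Take $u=\mu_T/\|\mu_T\|$, or $u=0$ if $\mu_T=0$.

If $\tau$ lies in this interval, then $\mathbb E[\langle u,\theta\rangle\mid\mathcal F_T]=\|\mu_T\|\ge(1-\delta)\sqrt{q(x)}$. On this event Jensen's inequality gives $\mathbb E[Z_u^2\mid\mathcal F_T]\ge\delta^2q(x)$. By (11) and a union bound over the intervals, $\mathbb P(\tau\le n)\le d^{-\gamma/8+o(1)}$. Using (11) with $m=n$,
$$\mathbb E\langle\widehat A,\theta\rangle^2\le\mathbb E\|\Gamma_n\|_{\rm op}\le\mathbb P(\tau\le n)+3q(n/N)\le d^{-\gamma/10}.\tag{12}$$
∎

*Proof of the lower bounds in Theorems 1 and 2.* Let $\theta$ be uniform and $r^4=(1-\gamma)r_\star^4$, so that $n=(1-\gamma)\alpha_\star N$. By Theorem 4, the average simple regret is $(1-o(1))r^2$.

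For $t\le n$, Jensen's inequality and (12) give $\mathbb E\|\Gamma_{t-1}\|\le(\mathbb E\|\Gamma_n\|_{\rm op})^{1/2}\le d^{-\gamma/20}$. Since $A_t$ and $\theta$ are independent given $\mathcal F_{t-1}$, Lemma 7(a) gives
$$\mathbb E\langle A_t,\theta\rangle^2\le\frac{1+3\ell\,\mathbb E\|\Gamma_{t-1}\|}d=\frac{1+o(1)}d.$$
When $K\to\infty$ this is $o(\omega)$, so the average cumulative regret is $(1-o(1))n\omega r^2$. Both bounds follow by letting $\gamma\downarrow0$. ∎

## 8 Discussion

**Other ways of choosing.** The proof of Theorem 4 applies to any learner whose next action has conditional density at most $K$. An example is rejection sampling from a stream of random actions with acceptance probability at least $1/K$.

**Very small and very large $K$.** For bounded $K$ we have found the simple regret, but not the constant in the cumulative regret. At the other end, Step 5 needs $dq(0)$ to exceed a fixed power of $\log K$. This is the main reason for assuming $\log K\le d^{o(1)}$.

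**Low noise.** Our reduction to Gaussian observations uses many more than $d^2$ rounds, which is automatic when $r\le1$. We conjecture that the same factor $\alpha_\star$ governs noiseless phase retrieval with polynomially many choices, where the threshold is of order $d$. The present argument does not reach that regime.

## A Technical lemmas

In this appendix $\gamma\in(0,1)$ is fixed, $0\le\alpha\le1-\gamma$, and
$$Y=\sqrt\alpha\,\theta\theta^\top+W,\qquad y=\sqrt h\,\theta+z,\qquad G=\big((1+\alpha)I-\sqrt\alpha\,Y\big)^{-1}.$$
All estimates are uniform in $\alpha$.

**Lemma 8.** *There is a constant $C_\gamma\ge1$ with the following property. For each fixed $\varepsilon>0$, with probability at least $1-e^{-cd}$,*
$$\tfrac15I\preceq G\preceq C_\gamma I,\qquad\|z\|\le2,\qquad|\operatorname{tr}(G)/d-1|\le\varepsilon,$$
*and both $\theta^\top G\theta$ and $\|Gz\|^2$ are within $\varepsilon$ of $1/(1-\alpha)$.*

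*Proof.* We use the semicircle law, the limit $\mathbb E\|W\|_{\rm op}\to2$ and Gaussian concentration for Lipschitz functions [Anderson et al., 2010]. Except with probability $e^{-cd}$, the spectrum of $W$ lies in $[-2-\gamma^2/8,\,2+\gamma^2/8]$. On this interval $f(s)=(1+\alpha-\sqrt\alpha\,s)^{-1}$ is at least $1/5$, and is bounded and Lipschitz uniformly in $\alpha$. Extend it by constants outside the interval.

The generating function of the Chebyshev polynomials of the second kind gives $f(s)=\sum_j\alpha^{j/2}U_j(s/2)$ on $[-2,2]$. These polynomials are orthonormal for the semicircle law. So the semicircle integrals of $f$ and $f^2$ are $1$ and $1/(1-\alpha)$.

Let $G_0=f(W)$, which is Lipschitz in $W$ for the Frobenius norm. By rotation invariance, $\mathbb E\,\theta^\top G_0\theta=\mathbb E\operatorname{tr}(G_0)/d$. Thus, to any fixed accuracy and except with probability $e^{-cd}$, both $\theta^\top G_0\theta$ and $\operatorname{tr}(G_0)/d$ are close to $1$, and $\operatorname{tr}(G_0^2)/d$ is close to $1/(1-\alpha)$.

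The claims about $G$ follow from the Sherman–Morrison formula
$$G=G_0+\frac{\alpha\,G_0\theta\theta^\top G_0}{1-\alpha\,\theta^\top G_0\theta},$$
whose denominator is at least $\gamma/2$. The claims about $z$ follow from Gaussian concentration conditional on $G$, since $\mathbb E[\|Gz\|^2\mid G]=\operatorname{tr}(G^2)/d$. ∎

**Lemma 9.** *Fix $\delta\in(0,1)$. Let $\theta$ be uniform on the sphere and let $h$ be at most a sufficiently small constant. Let $u$ be a possibly randomised function of $(Y,y)$ with values in the unit ball. Then for all $s>0$,*
$$\mathbb P\Big(|\langle u,\theta\rangle|\ge\sqrt{\tfrac{(1+\delta)h}{1-\alpha}}+s\Big)\le Cde^{-cds^2}.$$

*Proof.* We write the posterior as a Gaussian restricted to the sphere, and show that the restriction costs only a factor of $Cd$.

**Step 1: Choosing the Gaussian.** Work on the event of Lemma 8, with $\varepsilon$ small. For $|\nu|\le1/(2C_\gamma)$, the matrix $G_\nu=(G^{-1}+\nu I)^{-1}$ has spectrum in $[1/6,2C_\gamma]$. The derivative of $\operatorname{tr}(G_\nu)/d$ in $\nu$ is therefore at most $-1/36$.

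Put $b=\sqrt h\,G_\nu y$, so that $\|b\|^2=O(h)$. By the intermediate value theorem, some $\nu=O(\varepsilon+h)$ satisfies $\operatorname{tr}(G_\nu)/d+\|b\|^2=1$. For this $\nu$ we have $\|G_\nu y\|\le\|Gz\|+O(\varepsilon+\sqrt h)$. The implied constants depend only on $\gamma$. Hence $\|b\|^2\le(1+\delta)h/(1-\alpha)$ when $\varepsilon$ and $h$ are small.

The existence of a $\nu$ with this spectral bound, trace identity and bound on $\|b\|$ is a property of $(Y,y)$ alone. It fails with probability at most $e^{-cd}$, which is acceptable because only $s\le1$ matters. Fix $(Y,y)$ with this property, and let $Z\sim\mathcal N(b,G_\nu/d)$ have density $p$. On the unit sphere,
$$p(v)\propto\exp\big(\tfrac d2\sqrt\alpha\,v^\top Yv+d\sqrt h\,\langle y,v\rangle\big),$$
which is proportional to the posterior density of $\theta$.

**Step 2: Mass of a thin shell.** Let $\mathcal O=\{v:1\le\|v\|\le1+1/d\}$. We have $\mathbb E\|Z\|^2=1$ and $\operatorname{Var}\|Z\|^2\le C/d$. By Chebyshev's inequality and the pigeonhole principle, some $\sigma=1+O(d^{-1/2})$ satisfies $\mathbb P(\sigma Z\in\mathcal O)\ge c/\sqrt d$.

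If $p_\sigma$ is the density of $\sigma Z$, a Gaussian integral gives
$$\int\frac{p_\sigma^2}p=\big(1-(1-\sigma^2)^2\big)^{-d/2}\exp\Big(\frac{d(1-\sigma)^2\,b^\top G_\nu^{-1}b}{2-\sigma^2}\Big)\le C.$$
By Cauchy–Schwarz, $\mathbb P(Z\in\mathcal O)\ge\mathbb P(\sigma Z\in\mathcal O)^2/C\ge c/d$.

**Step 3: Comparison.** On $\mathcal O$ we have $\|\nabla\log p\|\le Cd$. So for unit $v$ and $1\le t\le1+1/d$, the quantity $p(tv)t^{d-1}$ is within a constant factor of $p(v)$. The posterior is thus within a constant factor of the law of $Z/\|Z\|$ given $Z\in\mathcal O$. Since $\|Z\|\ge1$ on $\mathcal O$, every fixed $u$ in the unit ball satisfies
$$\mathbb P\big(|\langle u,\theta\rangle|\ge\|b\|+s\mid Y,y\big)\le Cd\;\mathbb P\big(|\langle u,Z\rangle|\ge\|b\|+s\big)\le Cde^{-cds^2}.\qquad∎$$

## B Least squares and Gaussian observations

Let $\psi$ be an unknown vector in a Euclidean space. Let $\Lambda$ be a deterministic positive definite matrix, which we identify with its quadratic form. An *observation with precision $\Lambda$* is a sample from $\mathcal N(\psi,\Lambda^{-1})$.

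The least squares estimator is a sufficient statistic. So any fixed family of linear Gaussian measurements with Fisher information $\Lambda$ is equivalent to such an observation: each can be generated from the other without knowing $\psi$.

**Lemma 10.** *Consider measurements $\langle\phi_t,\psi\rangle+\eta_t$ for $t\le m$, with independent standard Gaussian noise.*

*(a) If the $\phi_t$ are fixed and $\sum_t\phi_t\phi_t^\top\succeq\Lambda$, then an observation with precision $\Lambda$ can be generated from the measurements.*

*(b) Suppose the $\phi_t$ are chosen adaptively, possibly with independent randomness. Abort just before any measurement that would violate $\sum_{s\le t}\phi_s\phi_s^\top\prec\Lambda$. Then the whole interaction can be generated from one observation with precision $\Lambda$.*

*Proof.* For (a), add independent Gaussian noise with covariance $\Lambda^{-1}-(\sum_t\phi_t\phi_t^\top)^{-1}$ to the least squares estimator.

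For (b), let $\Lambda_t=\Lambda-\sum_{s\le t}\phi_s\phi_s^\top$. The simulator maintains a vector $Z_t$ whose law, given $\psi$ and the simulated history, is $\mathcal N(\psi,\Lambda_t^{-1})$. It starts with the given observation $Z_0$.

Once $\phi_t$ is chosen, consider independent $X\sim\mathcal N(\langle\phi_t,\psi\rangle,1)$ and $Z\sim\mathcal N(\psi,\Lambda_t^{-1})$. The statistic $\Lambda_{t-1}^{-1}(X\phi_t+\Lambda_tZ)$ is sufficient for $\psi$ and has law $\mathcal N(\psi,\Lambda_{t-1}^{-1})$. The simulator draws $(X,Z)$ from its conditional law given that this statistic equals $Z_{t-1}$, which does not require knowing $\psi$. It outputs $X$ and keeps $Z_t=Z$. ∎

**Lemma 11.** *Let $\phi_1,\dots,\phi_m$ be adapted random vectors in $\mathbb R^p$. Suppose that almost surely $\|\phi_t\|^2\le R$ and $\sum_t\mathbb E_{t-1}[\phi_t\phi_t^\top]\preceq I$. Then for $\delta\in(0,1]$,*
$$\mathbb P\Big(\Big\|\sum_t\big(\phi_t\phi_t^\top-\mathbb E_{t-1}[\phi_t\phi_t^\top]\big)\Big\|_{\rm op}\ge\delta\Big)\le2p\,e^{-\delta^2/(3R)}.$$

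This is the matrix Freedman inequality [Tropp, 2011], applied to a martingale whose increments and predictable quadratic variation both have norm at most $R$.

## C Proof of Theorem 5

Repeat the construction in Section 7 with no hints, with $T=n$, and with $\bar\psi_{t-1}$ replaced by zero. Then $w_t=0$ and $D_t=\Pi_t\psi$, and (8) still holds.

The projection $\Pi_t$ now depends only on the earlier action sets and the policy's randomness, so it is independent of $\theta$. For fixed $(B,v)$,
$$\mathbb E\langle(B,v),\psi\rangle^2=\frac{(\operatorname{tr}B)^2+2\|B\|^2}{d(d+2)}+\frac{\|v\|^2}d\le\frac{\|B\|^2+\|v\|^2}d.$$
Hence $\mathbb E\|D_t\|^2\le3k/d$. The chain rule and Lemma 7(b) give $\mathrm{KL}\le C\ell^2k\le d^{o(1)}$.

Since $w_t=0$, the functionals $\phi_t$ do not involve $v$. The simulation in Step 4 therefore works with $\delta=\gamma/6$, $\alpha=n/N+3\delta\le1-\gamma/2$ and $h=1/d$. As in (10), Lemma 9 and the Donsker–Varadhan inequality give
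$$\mathbb E\big(|\langle\widehat A,\theta\rangle|-C/\sqrt d\big)_+^2\le C(\mathrm{KL}+\log d)/d.$$
It follows that $\mathbb E\langle\widehat A,\theta\rangle^2\le d^{-1+o(1)}$. ∎
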